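\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_N}
\newcommand{\soft}{\mathcal{S}}
\newcommand{\jw}{\langle\omega\rangle}

\begin{document}
\title{Depth versus risk in unrolled half-quadratic splitting for bounded-variation image deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unrolled Half-Quadratic Splitting (HQS) deblurs well with a handful of layers, yet its convergence theory does not say what a given number of layers achieves. We answer this question for periodic $N\times N$ images of bounded amplitude and bounded variation, observed through a blur with degree of ill-posedness $a\ge0$ in white Gaussian noise. Risk is the worst mean squared error over such images and over noise variances at most one. For the zero-initialized network with gradient filters and layer-specific scalar parameters, we determine the optimal risk at every depth $L$, up to logarithmic factors. For any fixed kernel with nonzero sum ($a=0$) it is $N^{-(L+1)/(L+2)}$, and geometric continuation attains it. For $a>0$ the exponent approaches the minimax exponent $1/(1+a)$ geometrically in $L$. The depth that is necessary and sufficient to be minimax up to logarithms is therefore of order $\log N/\log\log N$ for $a=0$ and $\log\log N$ for $a>0$. A learned bank of zero-mean $3\times3$ filters, shared by all layers, is worth at most three extra layers. If the scalar parameters are also tied, it needs depth polynomial in $N$ to be near-minimax. For $a>0$, a bounded number of layers, three when $a=1$, has polynomially smaller risk than the limit of HQS with any such bank. The finite-depth lower bounds do not cover filters that change from layer to layer.
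\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{on-blind} deconvolution estimates an image from a noisy copy that has been blurred by a known kernel. A standard approach penalizes the Total Variation (TV) of the estimate~\cite{rof}, and a standard solver is Half-Quadratic Splitting (HQS)~\cite{geman}, which alternates a Fourier-domain least-squares step with soft-thresholding. Wang {\it et al.}~\cite{wang} proved that HQS converges when its penalty parameter is fixed, and recommended raising the penalty gradually in practice. Krishnan and Fergus~\cite{krishnan} and Zoran and Weiss~\cite{zoran} spend very few iterations on each penalty value and still obtain good images.

Algorithm unrolling~\cite{gregor,monga} regards each iteration as a network layer and learns its parameters. Zhao {\it et al.}~\cite{zhao} introduced DECUN, an unrolled HQS network whose layer-specific parameters tend to fixed values. They proved that its outputs converge to a fixed point of classical HQS. Their experiments use 10 to 30 layers, and the gain from each added layer diminishes quickly.

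\textbf{Motivations and Contributions:} A convergence theorem measures the distance to a fixed point, whereas the purpose of the network is to be close to the true image. We ask how close $L$ layers can get, and how much of this is due to letting parameters depend on the layer. We work with images of bounded amplitude and variation, worst-case risk over noise levels up to one, and zero initialization.

\begin{itemize}
\item \textbf{An exact depth--risk law:} For gradient filters we find the optimal risk exponent at every depth. The upper and lower bounds match up to logarithms, uniformly in the depth. In particular, for a fixed blur kernel, one pass of ordinary geometric continuation is minimax up to logarithms.
\item \textbf{An exponential saving from layer-specific parameters:} The lower bound extends to every shared bank of zero-mean filters of bounded size, with any number of channels. Tied networks need depth $N^{c}$ to reach the risk that layer-specific penalties reach in at most logarithmic depth.
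\item \textbf{A few layers against infinitely many:} For ill-posed blurs ($a>0$), a network of bounded depth beats the limit of HQS, and hence of DECUN, by a power of $N$. This holds for all limiting zero-mean filters of bounded size.
\end{itemize}

Section~\ref{sec:model} sets up the problem and the network. Section~\ref{sec:main} states the results and compares them with earlier work. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Unrolled HQS for Image Deblurring}\label{sec:model}

\subsection{Formulation of the Deblurring Problem}

Images are real functions on $\mathbb Z_N^2$, and $\|\cdot\|$ is the unnormalized Euclidean norm. We observe
\[
y=Kf+\sigma\xi ,
\]
where $K$ is a real circular convolution and $\xi$ has independent standard Gaussian entries. Let $\partial_1,\partial_2$ be the forward differences and $\nabla=(\partial_1;\partial_2)$. The image class and the risk of an estimator $\hat u$ are
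\[
\F=\{f:\|f\|_\infty\le1,\ \|\nabla f\|_1\le N\},\qquad
R(\hat u)=\sup_{f\in\F}\ \sup_{0\le\sigma\le1}\ \frac1{N^2}\,\E\|\hat u(y)-f\|^2 .
\]
The budget $N$ is the order of the total variation of a digitized picture whose edges have finite length. The supremum over $\sigma$ asks that an estimator also work on cleaner data. Our lower bounds for networks use both $\sigma=0$ and $\sigma=1$.

For $\omega\in[-\pi,\pi]^2$ write $\jw=|\omega|+1/N$.

\begin{assumption}\label{ass}
(Blur of degree $a\ge0$) The eigenvalues of $K^TK$ are the values at $\omega\in\frac{2\pi}{N}\mathbb Z^2$ of a $2\pi$-periodic $C^4$ function $\chi\ge0$, which may depend on $N$, such that
\[
|\partial_\omega^\gamma\chi(\omega)|\le C_0(N\jw)^{-2a}\jw^{-|\gamma|}\quad(|\gamma|\le4),\qquad
\chi(\omega)\ge C_0^{-1}(N\jw)^{-2a}\quad(|\omega|\le1/C_0).
\]
\end{assumption}

Every fixed finite kernel with nonzero sum has degree $0$. This includes motion kernels whose transforms have zeros. The Mat\'ern-type blur $K=(I+N^2\nabla^T\nabla)^{-a/2}$, whose width is a fixed fraction of the image, has degree $a$. We write
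\[
\kappa(h)=(h/N)^a
\]
for the gain of the blur on features of size $h$ pixels.

\subsection{The Unrolled Network}

A \emph{filter bank of order at most $q$} is a nonzero stack $D=(D_1;D_2;\dots)$ of finitely many filters
\begin{equation}\label{eq:bank}
D_i=\sum_{1\le|\gamma|\le q}d_{i,\gamma}\,\partial_1^{\gamma_1}\partial_2^{\gamma_2},\qquad d_{i,\gamma}\in\mathbb R .
\end{equation}
The gradient has $q=1$. Every zero-mean $3\times3$ filter has this form with $q=4$, up to a shift that does not affect the network's output. As in~\cite{zhao}, we assume that the null spaces of $D$ and $K$ intersect trivially.

Let $\soft_\tau(z)=\sgn(z)\max\{|z|-\tau,0\}$ act entrywise. Starting from $w^1=0$, layer $l$ computes
\begin{equation}\label{eq:net}
M_l=D^TD+c_lK^TK,\qquad u^l=M_l^{-1}(D^Tw^l+c_lK^Ty),\qquad w^{l+1}=\soft_{\tau_l}(Du^l).
\end{equation}
The output at depth $L$ is $u^L$. In the notation of~\cite{wang,zhao}, $\tau_l=1/\beta_l$ and $c_l=\mu_l/\beta_l$, where $\beta_l$ is the penalty and $\mu_l$ the fidelity weight. A \emph{schedule} is any choice of positive numbers $(c_l,\tau_l)$. Schedules and filters may depend on $N$ and $K$, but not on $y$.

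Throughout, $C$, $c$ and the constants implied by $\lesssim$, $\gtrsim$, $\asymp$ are positive and depend only on $a$, $C_0$ and $q$. We assume that $N$ exceeds a constant of the same kind.

\section{Depth and Risk of Unrolled HQS}\label{sec:main}

\subsection{Risk Analysis}

Put $\varrho=1+a/2$ and define
\begin{equation}\label{eq:exponent}
\delta_L=\Big(2a+3+(1+a)^2\sum_{i=0}^{L-2}\varrho^{\,i}\Big)^{-1},\qquad r_L=\frac{1-\delta_L}{1+a}.
\end{equation}
The exponents $r_L$ increase to $1/(1+a)$. For $a=0$ we have $r_L=(L+1)/(L+2)$.

\begin{theorem}\label{thm:law}
(Depth--risk law) Under Assumption~\ref{ass}, let $R_L^*$ be the infimum of $R(u^L)$ over all schedules, with $D=\nabla$. For every $L\ge1$,
\[
(\log N)^{-C}N^{-r_L}\ \lesssim\ R_L^*\ \lesssim\ (\log N)^{8}N^{-r_L}.
\]
Moreover, every estimator has risk $\gtrsim N^{-1/(1+a)}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:law}. \end{proof}

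The excess over the minimax rate is thus $N^{\delta_L/(1+a)}$. For $a=0$ it is polylogarithmic exactly when $L$ is at least of order $\log N/\log\log N$. For $a>0$ the corresponding depth is $(1+o(1))\log\log N/\log\varrho$. Ill-posedness worsens the rate, but it reduces the depth needed to reach it.

The upper bound comes from an explicit family of schedules, in which layer $l$ smooths at a scale of $h_l$ pixels.

\begin{theorem}\label{thm:upper}
(Risk of a continuation schedule) Under Assumption~\ref{ass}, let $D=\nabla$, $h_1\ge1$, $h_{l+1}\ge2h_l$ and $h_L\le N$. With a sufficiently large constant $\lambda_0=\lambda_0(a,C_0)$, set
\begin{equation}\label{eq:schedule}
c_l=\frac1{h_l^2\kappa(h_l)^2},\qquad \tau_l=\frac{\lambda_0\log N}{h_l^2\kappa(h_l)} .
\end{equation}
Then for all $\|f\|_\infty\le1$ and $0\le\sigma\le1$,
\begin{equation}\label{eq:upper}
\frac{\E\|u^L-f\|^2}{N^2}\lesssim\frac1{h_L^2\kappa(h_L)^2}+\frac{\|\nabla f\|_1}{N^2}\Big(h_1+(\log N)^8\max_{l<L}\frac{h_{l+1}^2}{h_l^2\kappa(h_l)}\Big).
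\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The three terms are the noise left by the last layer, the edges smeared by the first, and the signal that is thresholded away between consecutive scales. For $\|\nabla f\|_1=N$ they are balanced by
\begin{equation}\label{eq:balanced}
h_1=N^{1-r_L},\qquad h_{l+1}^2=N^{1-r_L}\,h_l^2\kappa(h_l).
\end{equation}
We call these the \emph{balanced scales for depth $L$}. They satisfy
\begin{equation}\label{eq:facts}
h_{l+1}/h_l=N^{\delta_L\varrho^{\,l-1}/2},\qquad h_L^2\kappa(h_L)^2=N^{r_L},\qquad h_L^2\le N^{2-r_L}.
\end{equation}
The first identity follows by induction from $1-(1+a)r_L=\delta_L$. It gives
\[
\log_N\big(h_L^2\kappa(h_L)^2\big)=\delta_L\Big(2+(1+a)\sum_{i=0}^{L-2}\varrho^{\,i}\Big),
\]
which equals $r_L$ by~\eqref{eq:exponent}. The last inequality is then equivalent to $(2+a)r_L\le2$, which holds because $r_L\le1/(1+a)$.

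For the converse, call layer $l\le L$ a \emph{record} if $c_l>c_{l'}$ for all $l<l'\le L$. The last layer is always a record. When $\mu$ is fixed, a record is a layer whose penalty is smaller than all later penalties.

\begin{theorem}\label{thm:lower}
(Lower bound for learned filters) Under Assumption~\ref{ass}, let $D$ be any filter bank of order at most $q$. Every schedule of depth $L$ with $m$ records satisfies
\[
R(u^L)\gtrsim L^{-C}N^{-r_{m+q-1}} .
\]
The constants do not depend on the number of filters or on their coefficients.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Since $m\le L$, learning a shared zero-mean $3\times3$ bank gains at most three layers over the gradient, up to logarithms. A tied network has $m=1$, so it needs $L\ge N^c$ layers to come within a polylogarithmic factor of the minimax rate. The same holds for a shared bank with fixed $\mu$ and nonincreasing penalties, such as $\beta_l=\bar\beta+2^{-l}$.

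The bound of Theorem~\ref{thm:lower} is void at infinite depth, so we treat that case separately. The fixed points of HQS with parameters $(D,\mu,\beta)$ are the minimizers of
\begin{equation}\label{eq:objective}
\tfrac12\|y-Ku\|^2+J(u),\qquad J(u)=\sum_{i,x}\rho\big((D_iu)(x)\big),\qquad \rho(z)=\frac1\mu\min_w\Big\{|w|+\frac\beta2(z-w)^2\Big\}.
\end{equation}
The limit of DECUN is such a fixed point, for its limiting parameters~\cite[Theorem~1]{zhao}. We also allow $\beta=\infty$, meaning $\rho(z)=|z|/\mu$.

\begin{theorem}\label{thm:limit}
(Risk of the limit) Let Assumption~\ref{ass} hold with $a>0$. For every bank $D$ of order at most $q$, every $\mu>0$ and $\beta\in(0,\infty]$, every measurable choice $\hat u(y)$ of minimizer of~\eqref{eq:objective} satisfies
\[
R(\hat u)\gtrsim N^{-\bar r},\qquad \bar r=\frac{2+4a}{2+7a+4a^2}.
\]
Furthermore, $r_L>\bar r$ if and only if $(1+a/2)^{L-1}>2$.
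\end{theorem}
\begin{proof} See Appendix~\ref{app:limit}. \end{proof}

\subsection{Connections to Related Analytical Work}

The minimax rate itself is known. H\"utter and Rigollet~\cite{hutter} and Sadhanala {\it et al.}~\cite{sadhanala} analyzed two-dimensional TV denoising. Building on the wavelet--vaguelette decomposition of Donoho~\cite{donoho}, del \'Alamo and Munk~\cite{alamo} showed that a multiscale TV estimator attains the analogue of $N^{-1/(1+a)}$ in the continuous white-noise model, up to logarithms. They also argued informally that a least-squares fidelity is inferior. These TV estimators are exact solutions of convex programs, whereas Theorem~\ref{thm:law} concerns a prescribed number of HQS steps.

The closest precursor of our upper bound is the work of Arias-Castro and Donoho~\cite{arias}. For denoising cartoon images, they proved that moving averages and medians have rate $N^{-2/3}$, while a fine median pass followed by a coarse one has rate $N^{-6/7}$. The idea that a fine pass raises the signal-to-noise ratio for a later nonlinear pass is theirs. We treat a different algorithm and a larger image class, with blur and any number of passes, and we prove optimality among all schedules.

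In the theory of unrolling, Chen {\it et al.}~\cite{chen} proved linear convergence of learned ISTA for sparse signals under incoherence conditions. Atchad\'e {\it et al.}~\cite{atchade} related depth to training-sample size when the target is a regularized minimizer and the base iteration converges linearly. Jacobs {\it et al.}~\cite{jacobs} obtained grid-independent optimization rates for TV denoising. Wang~\cite{ywang} observed numerically that intermediate continuation iterates can be better than the final TV solution. None of these works gives the optimal reconstruction risk at a given depth. Our auxiliary tools are classical: dyadic estimates of Fourier multipliers~\cite{stein} and Assouad's lemma~\cite{tsybakov}.

\section{Examples}\label{sec:examples}

This paper reports no experiments. Table~\ref{tab} evaluates the exponents of Theorems~\ref{thm:law} and~\ref{thm:limit}.

\begin{table}[h]
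\caption{Risk exponents. Larger is better.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & $r_1$ & $r_2$ & $r_3$ & $r_4$ & Limit of HQS, at most & Minimax\\ \hline
$a=0$ & $2/3$ & $3/4$ & $4/5$ & $5/6$ & -- & $1$\\ \hline
$a=1$ & $2/5$ & $4/9$ & $7/15$ & $23/48$ & $6/13$ & $1/2$\\ \hline
$a=2$ & $2/7$ & $5/16$ & $11/34$ & $23/70$ & $5/16$ & $1/3$\\ \hline
\end{tabular}
\end{table}

\subsubsection{Fixed blur kernels} For $a=0$, the schedule~\eqref{eq:schedule} has the constant weight $\mu=1/(\lambda_0\log N)$, and the balanced penalties are geometric with ratio $N^{1/(L+2)}$. Taking instead $h_l=2^{l-1}$ up to $h_L\asymp N$ gives ordinary continuation, $\beta_{l+1}=4\beta_l$, with one iteration per penalty. Its mean squared error is at most $CN^{-2}\big(1+\|\nabla f\|_1\log^8N\big)$, without knowledge of $\|\nabla f\|_1$.

\subsubsection{Ill-posed blur} For $a=1$ and $a=2$, three layers beat every limit covered by Theorem~\ref{thm:limit}. When $a>0$, the schedule~\eqref{eq:schedule} varies $\mu_l$, while DECUN keeps $\mu$ fixed and varies the filters. The latter architecture can imitate one of our layers with two of its own, by storing $\eta w$ in place of $w$. The first uses filters $\eta\nabla$ and $\mu/\beta=\eta^2c_l$, so its threshold is $o(\eta)$ as $\eta\to0$. The second uses $1/\beta=\eta\tau_l$ and filters $\eta'\nabla$ with $\eta'\to\infty$, which switches off its data term. For fixed $N$ and $L$, the resulting error in $u^L$ is $o(1)(1+\|y\|)$. Hence the upper bounds also hold at depth $2L-1$ with fixed $\mu$.

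\section{Conclusion}\label{sec:conclusion}

We determined the optimal risk exponent of unrolled HQS with gradient filters at every depth, over bounded images of bounded variation. Layer-specific penalties help because they let a single pass visit many spatial scales. A shared bank of small zero-mean filters replaces only a bounded number of these scales, and for ill-posed blurs running the tied iteration to convergence does not recover the minimax rate. We have not optimized the logarithmic factors. It remains open whether filters that change with the layer can improve on the law, and whether the lower bounds persist when the noise level is exactly one.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Here $D=\nabla$, and $L\lesssim\log N$ because the scales at least double. Define
\[
H_l=M_l^{-1}\nabla^T\nabla,\qquad G_l=\nabla M_l^{-1}\nabla^T,\qquad B_l=c_lM_l^{-1}K^T,\qquad G_{j,l}=G_l\cdots G_j=H_l\cdots H_{j+1}G_j ,
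\]
where scalar convolutions act on each channel. We use the same letter for a convolution and its kernel, and a hat for its symbol. The symbol $|x|$ denotes distance to the origin on the torus. For a vector field or a matrix kernel, $|\cdot|$ is the largest absolute entry at a pixel.

\begin{lemma}\label{lem:kernel}
For $j\le l$,
\begin{equation}\label{eq:kernel}
|G_{j,l}(x)|\lesssim\min\Big\{\frac1{(1+|x|)^2},\frac{h_j}{(1+|x|)^3}\Big\},\qquad
|(I-H_l)(x)|\lesssim\frac{\log N}{h_l^2}\min\Big\{1,\frac{h_l^3}{|x|^3}\Big\}.
\end{equation}
Also $\|M_l^{-1}\nabla^T\|\lesssim h_l$ and $\|H_1f\|^2\lesssim h_1\|f\|_\infty\|\nabla f\|_1$. The entries of $B_l\xi$ have variance $\lesssim h_l^{-2}\kappa(h_l)^{-2}$, and those of $\nabla B_l\xi$ have variance $\lesssim h_l^{-4}\kappa(h_l)^{-2}\log N$.
\end{lemma}

\begin{proof}
Put $\zeta_l=h_l\jw$. The symbol of $\nabla^T\nabla$ is $\asymp|\omega|^2$, and $c_l(N\jw)^{-2a}=h_l^{-2}\zeta_l^{-2a}$. Assumption~\ref{ass} and $1\le h_l\le N$ give
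\[
\hat M_l\asymp\jw^2+h_l^{-2}\zeta_l^{-2a}\ge h_l^{-2}\max\{1,\zeta_l^2\}.
\]
For $|\omega|>1/C_0$ both sides of $\asymp$ are of order one, so no lower bound on $\chi$ is needed there.

Write $b=O_4(A)$ if $|\partial_\omega^\gamma b|\lesssim A\jw^{-|\gamma|}$ for $|\gamma|\le4$. Then $\hat M_l=O_4(\hat M_l)$, so $1/\hat M_l=O_4(1/\hat M_l)$. Therefore
\[
\hat G_l,\ \hat H_l=O_4(\min\{1,\zeta_l^2\}),\qquad 1-\hat H_l=O_4(\min\{1,\zeta_l^{-2}\}).
\]
The derivatives of $\hat H_l$ of positive order thus carry the factor $\min\{\zeta_l^2,\zeta_l^{-2}\}$, whose sum over $l$ is bounded. Since $0\le\hat H_l\le1$, Leibniz's rule shows that any product of distinct $\hat H_l$ is $O_4(1)$. Hence $\hat G_{j,l}=O_4(\min\{1,h_j\jw\})$.

Split this symbol smoothly into pieces on which $\jw\asymp\nu$, for dyadic $\nu$ with $1/N\lesssim\nu\lesssim1$. After four integrations by parts, each piece has a kernel on $\mathbb Z^2$ that is $\lesssim\min\{1,h_j\nu\}\nu^2(1+\nu|x|)^{-4}$. Summing over $\nu$ gives the first bound of~\eqref{eq:kernel} on $\mathbb Z^2$. Periodization adds $O(h_j/N^3)$, which preserves it. The same argument applies to $H_l$, and gives the second bound for $|x|\ge h_l$. For the other $x$ use
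\[
|(I-H_l)(x)|\lesssim N^{-2}\sum_\omega\min\{1,\zeta_l^{-2}\}\lesssim h_l^{-2}\log N .
\]

Next, $\|M_l^{-1}\nabla^T\|\le\max\hat M_l^{-1/2}\lesssim h_l$. With $n=\lceil h_1\rceil$ we have
\[
\hat H_1^2\lesssim\min\{1,n^2|\omega|^2\}\lesssim\sum_{k=1}^2\frac1n\sum_{t=1}^n\sin^2(t\omega_k/2).
\]
So $\|H_1f\|^2$ is bounded by a constant times the largest $\|f'-f\|^2$, where $f'$ is a translate of $f$ by at most $n$ pixels along an axis. This is at most $2n\|f\|_\infty\|\nabla f\|_1$.

Finally, $|\hat B_l|=\sqrt{c_l}\sqrt{c_l\chi}/\hat M_l\lesssim\kappa(h_l)^{-1}\min\{1,\zeta_l^{-2}\}$. The variance bounds follow from Parseval's identity.
\end{proof}

Let $\mathcal E$ be the event that $\|\sigma\nabla B_l\xi\|_\infty\le\tau_l/2$ for all $l\le L$. Put $g=\nabla f$ and define
\[
v^l=G_lw^l+(I-H_l)g,\qquad e^l=v^l-w^{l+1}\quad(l\ge1),\qquad e^0=g .
\]
Then $\nabla u^l=v^l+\sigma\nabla B_l\xi$, so $e^l$ is the signal that layer $l$ discards. On $\mathcal E$, each entry of $w^{l+1}$ lies between $0$ and the corresponding entry of $v^l$, and
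\begin{equation}\label{eq:entry}
|e^l|\le\min\{|v^l|,\tfrac32\tau_l\},\qquad w^{l+1}(x)=0\ \text{ whenever }|v^l(x)|\le\tau_l/2 .
\end{equation}
Since $G_lg=H_lg$, we have $v^l-g=G_l(w^l-g)$. By induction,
\begin{equation}\label{eq:unroll}
w^l-g=-e^{l-1}-\sum_{j=0}^{l-2}G_{j+1,l-1}\,e^j .
\end{equation}

A direct $\ell^1$ estimate would lose a factor $\log N$ at every layer. The next lemma avoids this by showing that the support of $w^l$ spreads no faster than the scale $h_l$ grows.

\begin{lemma}\label{lem:mass}
On $\mathcal E$, $\|e^l\|_1\lesssim(\log N)^5\|g\|_1$ for all $l\le L$.
\end{lemma}

\begin{proof}
Let $\Gamma=C_2\log^2N$ and $\lambda=C_2\log N$, with $C_2$ large. Set
\[
\Psi_l(x)=\min\{1,(\Gamma h_l/|x|)^3\},\qquad \Phi_l=\Psi_l*|g| .
\]
We have $\|\Psi_l\|_1\lesssim\Gamma^2h_l^2$ and, by~\eqref{eq:kernel}, $\|G_{j,k}\|_1\lesssim\log N$. For $j\le l$ and $k\ge j$,
\begin{equation}\label{eq:conv}
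\Psi_l*\Psi_j\lesssim\Gamma^2h_j^2\,\Psi_l,\qquad \Psi_l*|G_{j,k}|\lesssim(\log N)\,\Psi_l .
\end{equation}
At a point with $|x|\le\Gamma h_l$, these follow from the $\ell^1$ bounds. At other points, split the convolution according to whether the argument $x'$ of the second factor has $|x'|\le|x|/2$. If it does, use $\Psi_l(x-x')\lesssim\Psi_l(x)$. If not, use the cubic decay of the second factor and the bound on $\|\Psi_l\|_1$.

Call $x$ \emph{quiet at level $l$} if $\lambda\Phi_l(x)\le\tau_lh_l^2$. We prove by induction on $l\ge1$ that
\begin{equation}\label{eq:induct}
|e^l|\le2\lambda h_l^{-2}\Phi_l\ \text{ everywhere},\qquad w^{l+1}=0\ \text{ at all points quiet at level }l .
\end{equation}
At a point that is not quiet, the first claim follows from $|e^l|\le\frac32\tau_l$. Now let $x$ be quiet.

We first show that $w^l$ vanishes within distance $\Gamma h_l/2$ of $x$. This is clear for $l=1$. Let $l\ge2$ and $|x''-x|\le\Gamma h_l/2$. Then $\Psi_{l-1}(x''-x')\le\Psi_l(x-x')$ for every $x'$. Indeed, the right side is $1$ unless $|x-x'|>\Gamma h_l$, and in that case $|x''-x'|\ge|x-x'|/2$ and $h_{l-1}\le h_l/2$. So $\Phi_{l-1}(x'')\le\Phi_l(x)$. As $\tau_lh_l^2$ is nonincreasing in $l$, the point $x''$ is quiet at level $l-1$, and $w^l(x'')=0$.

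Only the tail of $G_l$ therefore contributes at $x$, and~\eqref{eq:kernel} gives
\[
|(G_lw^l)(x)|\lesssim\Gamma^{-3}h_l^{-2}(\Psi_l*|w^l|)(x).
\]
By~\eqref{eq:unroll}, \eqref{eq:conv} and the induction hypothesis,
\[
\Psi_l*|w^l|\lesssim(\log N)\sum_{j=0}^{l-1}\Psi_l*|e^j|\lesssim\lambda\Gamma^2(\log N)^2\,\Phi_l .
\]
Also $|(I-H_l)g|\lesssim(\log N)h_l^{-2}\Phi_l$. For large $C_2$ we conclude that
\[
|v^l(x)|\le\tfrac12\lambda h_l^{-2}\Phi_l(x)\le\tau_l/2 .
\]
With~\eqref{eq:entry}, this proves~\eqref{eq:induct}. Summing over pixels yields $\|e^l\|_1\lesssim\lambda\Gamma^2\|g\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
From~\eqref{eq:net} and~\eqref{eq:unroll},
\[
u^L-f=\sigma B_L\xi+M_L^{-1}\nabla^T(w^L-g)=\sigma B_L\xi-\sum_{j=0}^{L-1}H_L\cdots H_{j+2}\,M_{j+1}^{-1}\nabla^Te^j .
\]
The term $j=0$ has norm at most $\|H_1f\|$. For $j\ge1$, on $\mathcal E$, the squared norm of the term is
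\[
\lesssim h_{j+1}^2\|e^j\|_\infty\|e^j\|_1\lesssim h_{j+1}^2\tau_j(\log N)^5\|g\|_1 .
\]
There are $O(\log N)$ terms. With Lemma~\ref{lem:kernel}, this bounds the contribution of $\mathcal E$ by the right side of~\eqref{eq:upper}.

By Lemma~\ref{lem:kernel} and a union bound, $\mathbb P(\mathcal E^c)\le4LN^{2-c\lambda_0^2}$. We always have $\|w^{l+1}\|\le\|w^l\|+\|g\|+\|\nabla B_l\xi\|$, and hence $\|u^L-f\|\le N^C(1+\|\xi\|)$. For large $\lambda_0$, the Cauchy--Schwarz inequality shows that $\mathcal E^c$ contributes at most $N^{-2}$. This is absorbed by the first term of~\eqref{eq:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Measure the size of the filters~\eqref{eq:bank} at scale $s$ by
\[
|D_i|_s^2=\sum_\gamma d_{i,\gamma}^2s^{-2|\gamma|},\qquad |D|_s^2=\sum_i|D_i|_s^2=\sum_{k=1}^qA_ks^{-2k},\qquad A_k=\sum_i\sum_{|\gamma|=k}d_{i,\gamma}^2 .
\]
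Let $P(\omega)$ be the symbol of $D^TD$. Since $|\gamma|\ge1$,
\begin{equation}\label{eq:scaling}
|D_i|_t\le(s/t)|D_i|_s\quad(t\ge s),\qquad |\hat D_i(\omega)|\lesssim|D_i|_{1/|\omega|}\quad(\omega\ne0).
\end{equation}

\begin{lemma}\label{lem:image}
(Test images) For $C\le t\le N$ and $0<\alpha\le1$ there are $f\in\F$ and a set $U$ of pixels with
\[
\|f\|^2\asymp\alpha^2|U|\gtrsim\min\{\alpha^2N^2,\alpha Nt\},\qquad\|Kf\|\lesssim\kappa(t)\|f\| .
\]
For every filter $D_i$ of the form~\eqref{eq:bank}, $D_if$ vanishes outside $U$, and
\[
\|D_if\|\asymp|D_i|_t\|f\|,\quad\|D_if\|_\infty\lesssim\alpha|D_i|_t,\quad\|\partial_kD_if\|\lesssim\|D_if\|/t,\quad\|D_i^TD_if\|\lesssim|D_i|_t^2\|f\| .
\]
Moreover, every estimator has risk $\gtrsim N^{-1/(1+a)}$.
\end{lemma}

\begin{proof}
Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$. Let $p=\lceil a\rceil$ and $\psi=(t^2\nabla^T\nabla)^p[\varphi(\cdot/t)]$. Let $U$ be a union of
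\[
n=\min\{\lfloor N/t\rfloor^2,\lceil N/(\alpha t)\rceil\}
\]
disjoint squares of side $\lfloor t\rfloor$. Let $f$ be $c\alpha$ times a sum of translates of $\psi$, one in each square, with arbitrary signs. Then $\|\nabla f\|_1\lesssim c\alpha nt\le2cN$, so $f\in\F$ for small $c$.

Up to $O(1/t)$, the rescaled differences $t^{|\gamma|}\partial_1^{\gamma_1}\partial_2^{\gamma_2}\psi$ are samples of the corresponding derivatives of a fixed nonzero function in $C_c^\infty((0,1)^2)$. These derivatives are linearly independent, as one sees from their Fourier transforms. The normalized Gram matrices of the differences thus converge to a positive definite matrix as $t\to\infty$. This gives the bounds on $\|f\|$ and all the filter estimates.

We have $f=(t^2\nabla^T\nabla)^pF$ with $\|F\|\lesssim\|f\|$. For $|\omega|\le1/t$, Assumption~\ref{ass} gives $\chi|\hat f|^2\lesssim\kappa(t)^2|\hat F|^2$. For $|\omega|>1/t$ it gives $\chi\lesssim\kappa(t)^2$. Hence $\|Kf\|\lesssim\kappa(t)\|f\|$, and likewise $\|K\psi\|\lesssim t\kappa(t)$.

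For the last claim take $\alpha=\sigma=1$ and $t=\max\{C,N^{a/(1+a)}\}$, so that $t\kappa(t)\lesssim1$. Changing one sign changes the law of $y$ by a bounded Kullback--Leibler divergence. By Assouad's lemma~\cite[Theorem~2.12]{tsybakov}, any estimator of the $n$ signs makes $\gtrsim n$ errors on average. The translates are orthogonal, so the risk is $\gtrsim nt^2/N^2\asymp t/N\asymp N^{-1/(1+a)}$.
\end{proof}

\begin{lemma}\label{lem:noise}
(Test noise) For $C\le s\le N/C$ there is a symmetric set $\mathcal B$ of $\asymp N^2/s^2$ grid frequencies, with $1/s\le|\omega|\le2/s$, on which $P\asymp|D|_s^2$ and $\chi\asymp\kappa(s)^2$. Let $\Pi$ be the projection onto these frequencies and $v=2K^{-1}\Pi\xi$. Then $\E\|v\|^2\asymp N^2(s\kappa(s))^{-2}$, and for every estimator
\begin{equation}\label{eq:flip}
\E\|\hat u(\xi)-\hat u(\xi-Kv)\|^2\le4N^2R(\hat u).
\end{equation}
\end{lemma}

\begin{proof}
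Consider the Gram matrix of the symbols of $s^{|\gamma|}\partial_1^{\gamma_1}\partial_2^{\gamma_2}$, averaged over the grid frequencies in the annulus. As $s$ and $N/s$ tend to infinity, it converges to the Gram matrix of the corresponding monomials on a fixed annulus, which is positive definite. So the average of $P$ on the annulus is $\gtrsim|D|_s^2$. By~\eqref{eq:scaling} its maximum there is $\lesssim|D|_s^2$. Thus $P\ge c|D|_s^2$ on a fixed fraction of the annulus, which we take as $\mathcal B$. The estimates for $\chi$ and $v$ follow from Assumption~\ref{ass}. Finally, $\xi$ and $\xi-Kv=(I-2\Pi)\xi$ both have the law of the observation for $f=0$ and $\sigma=1$.
\end{proof}

We record two properties of the network. Write $z^l=Du^l$, $H_l=M_l^{-1}D^TD$, $G_l=DM_l^{-1}D^T$ and $\clip_\tau=I-\soft_\tau$. Both $G_l$ and $H_l$ have norm at most one.

First, run the network on two observations that differ by $Kv$, for any image $v$, and let $\Delta$ denote the difference between the runs. Then $\Delta z^l=G_l\Delta w^l+(I-H_l)Dv$. Since $\soft_\tau$ is nonexpansive,
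\begin{equation}\label{eq:lip}
\|\Delta w^{l+1}\|\le\|\Delta z^l\|\le l\,\|Dv\| .
\end{equation}

Second, $(z^l,\sqrt{c_l}Ku^l)$ is an orthogonal projection of $(w^l,\sqrt{c_l}y)$, and $\langle w^{l+1},z^l-w^{l+1}\rangle\ge0$. Hence
\begin{equation}\label{eq:energy}
\|z^l\|^2+\|z^l-w^l\|^2\le\|w^l\|^2+c_l\|y\|^2,\qquad\|w^{l+1}\|^2+\|z^l-w^{l+1}\|^2\le\|z^l\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=m+q-1$ and $r=r_n$, and let $h_1,\dots,h_n$ be the balanced scales for depth $n$. Put $\Lambda=C_1L^6$, where $C_1$ is large compared with the implied constants below, which do not depend on it.

If $N^{\delta_n}<\Lambda^{4(1+a)}$, the last claim of Lemma~\ref{lem:image} gives $R(u^L)\gtrsim\Lambda^{-4}N^{-r}$, and we are done. Otherwise, \eqref{eq:facts} together with $1-r\ge\delta_n/(1+a)$ and $r\ge2\delta_n$ gives
\[
h_1\ge\Lambda^4,\qquad h_{\nu+1}\ge\Lambda^2h_\nu,\qquad h_n\le N/\Lambda^4 .
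\]
So Lemmas~\ref{lem:image} and~\ref{lem:noise} apply at all scales used below. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
R(u^L)\le\Lambda^{-13-2a}N^{-r}.
\end{equation}

Call layer $l$ \emph{fine at scale $b$} if $c_l\kappa(b)^2\ge|D|_b^2$. Let $j(b)$ be the last such layer. It is a record, and it is nondecreasing in $b$. Let $k(b)$ be the smallest $k$ that maximizes $A_kb^{-2k}$. It is nonincreasing in $b$.

For a test image $f$ at scale $t$ and the observation $y=Kf$, write $\epsilon=\|u^L-f\|/\|f\|$. Lemma~\ref{lem:image} gives
\[
\|z^L\|\|Df\|\ge\langle u^L,D^TDf\rangle\ge(1-C\epsilon)\|Df\|^2 .
\]
Consequently
\begin{equation}\label{eq:keep}
\|z^L\|^2\ge(1-2C\epsilon)\|Df\|^2 .
\end{equation}
If layer $l$ is not fine at scale $\Lambda t$, then Lemma~\ref{lem:image} and~\eqref{eq:scaling} give
\begin{equation}\label{eq:coarse}
c_l\|Kf\|^2\lesssim|D|_{\Lambda t}^2\|f\|^2\lesssim\Lambda^{-2}\|Df\|^2 .
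\end{equation}

\emph{Step 1: some layer is fine at scale $h_1$.} If none is, take the test image with $t=h_1/\Lambda$ and $\alpha=1$. By~\eqref{eq:energy} and~\eqref{eq:coarse}, $\|z^L\|^2\lesssim L\Lambda^{-2}\|Df\|^2$. Then $\epsilon\gtrsim1$ by~\eqref{eq:keep}. So $R(u^L)\gtrsim t/N=\Lambda^{-1}N^{-r}$, contradicting~\eqref{eq:contra}.

\emph{Step 2: removing the noise requires a large threshold.} Fix $\nu\le n$ and set
\[
b=h_\nu,\qquad j=j(b),\qquad s=\Lambda b,\qquad\alpha_0=\frac1{\Lambda s\kappa(s)},\qquad\tau=\max_{j\le l<L}\tau_l ,
\]
with $\tau=0$ if $j=L$. Let $\mathcal I=\{i:\alpha_0|D_i|_s\le\tau\}$ and $\theta=\sum_{i\in\mathcal I}|D_i|_s^2/|D|_s^2$. We claim that
\begin{equation}\label{eq:theta}
\theta\gtrsim L^{-4}.
\end{equation}
In particular $j<L$, since $\tau=0$ would give $\theta=0$.

Compare the runs on $\xi$ and $\xi-Kv$, with $v$ from Lemma~\ref{lem:noise} at scale $s$. We have $\|Dv\|\lesssim|D|_s\|v\|$ and
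\[
\Delta u^j-v=M_j^{-1}D^T(\Delta w^j-Dv).
\]
Because layer $j$ is fine at scale $b$, the norm of $M_j^{-1}D^T$ on $\mathcal B$ is at most
\[
\max_{\mathcal B}\frac{\sqrt P}{c_j\chi}\lesssim\frac{|D|_s}{|D|_b^2}\le\frac1{\Lambda^2|D|_s}.
\]
With~\eqref{eq:lip}, this gives $\|\Pi\Delta u^j-v\|\lesssim L\Lambda^{-2}\|v\|$.

For $j\le l<L$ put $e=\Delta\clip_{\tau_l}(z^l)$. Then
\[
\Delta u^{l+1}-v=H_{l+1}(\Delta u^l-v)-M_{l+1}^{-1}D^Te .
\]
On $\mathcal B$ we have $\hat M_{l+1}\ge P\gtrsim|D|_s^2$, so
\[
\|\Pi M_{l+1}^{-1}D^Te\|\lesssim|D|_s^{-2}\sum_i|D_i|_s\|e_i\|\lesssim L\sqrt\theta\,\|v\|+\alpha_0N .
\]
For the channels in $\mathcal I$ we used the Cauchy--Schwarz inequality and $\|e\|\le\|\Delta z^l\|\le L\|Dv\|$. For the others we used $\|e_i\|\le2\tau N\le2\alpha_0|D_i|_sN$. Summing over layers and taking root mean squares,
\[
\big(\E\|\Pi\Delta u^L-v\|^2\big)^{1/2}\lesssim\big(L/\Lambda+L^2\sqrt\theta\big)\big(\E\|v\|^2\big)^{1/2}.
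\]
On the other hand, \eqref{eq:facts} gives $\E\|v\|^2\gtrsim\Lambda^{-2-2a}N^{2-r}$. By~\eqref{eq:flip} and~\eqref{eq:contra}, $\E\|\Delta u^L\|^2\le\frac14\E\|v\|^2$. The left side above is therefore at least $\frac12(\E\|v\|^2)^{1/2}$, which proves~\eqref{eq:theta}.

\emph{Step 3: across a gap of scales, that threshold damages an image.} We claim that for $\nu<n$,
\begin{equation}\label{eq:advance}
j(h_{\nu+1})>j(h_\nu)\qquad\text{or}\qquad k(h_{\nu+1})<k(h_\nu).
\end{equation}
Suppose not. Keep the notation of Step 2, and put $b'=h_{\nu+1}$, $t=b'/\Lambda\ge s$ and $k=k(b)=k(b')$. No layer after $j$ is fine at scale $b'$.

Order $k$ is dominant at both $b$ and $b'$, and $\Lambda b=s\le b'/\Lambda$. So the other orders contribute at most $q\Lambda^{-2}|D|_s^2$ to $|D|_s^2$. By~\eqref{eq:theta}, the channels in $\mathcal I$ then carry at least $\theta A_k/2$ of $A_k$. Order $k$ is also dominant at $t$, so
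\[
\sum_{i\in\mathcal I}|D_i|_t^2\ge\frac{\theta}{2q}|D|_t^2 .
\]
Take the test image $f$ at scale $t$ with amplitude
\[
\alpha=\frac{\alpha_0t}{\Lambda s}=\Lambda^{-5-a}\,\frac{N^{1-r}}{b'}\le1 ,
\]
where the second equality uses~\eqref{eq:balanced}. For $i\in\mathcal I$, Lemma~\ref{lem:image} and~\eqref{eq:scaling} give $\|D_if\|_\infty\lesssim\alpha(s/t)|D_i|_s\le\tau/\Lambda$. Clipping at $\tau$ leaves these channels unchanged, and hence
\begin{equation}\label{eq:clipbig}
\|\clip_\tau(Df)\|^2\gtrsim L^{-4}\|Df\|^2 .
\end{equation}

Now run the network on $y=Kf$. The network commutes with shifts. Applying~\eqref{eq:lip} to $y$ and its one-pixel translates gives $\|\partial_1w^j\|+\|\partial_2w^j\|\lesssim L\|Df\|/t$. The symbol of $G_j$ has norm $P/(P+c_j\chi)\lesssim b|\omega|$. This is trivial for $|\omega|\ge1/b$. For $|\omega|<1/b$ it follows from $P\lesssim(b|\omega|)^2|D|_b^2$ and $c_j\chi\gtrsim|D|_b^2$. Therefore
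\[
\|z^j-Df\|=\|G_j(w^j-Df)\|\lesssim\frac{Lb}{t}\|Df\|\le\frac L\Lambda\|Df\| .
\]
Sum~\eqref{eq:energy} over the later layers and use~\eqref{eq:keep} and~\eqref{eq:coarse}:
\[
X:=\sum_{l=j+1}^L\big(\|z^{l-1}-w^l\|^2+\|z^l-w^l\|^2\big)\le\|z^j\|^2-\|z^L\|^2+\sum_{l>j}c_l\|Kf\|^2\lesssim\Big(\epsilon+\frac L\Lambda\Big)\|Df\|^2 .
\]
Choose $l$ with $j\le l<L$ and $\tau_l=\tau$. Then $\|\clip_\tau(z^l)\|=\|z^l-w^{l+1}\|\le\sqrt X$ and $\|z^l-z^j\|\le\sqrt{2LX}$. As clipping is nonexpansive,
\[
\|\clip_\tau(Df)\|^2\lesssim L\,(\epsilon+L/\Lambda)\|Df\|^2 .
\]
Comparison with~\eqref{eq:clipbig} yields $\epsilon\gtrsim L^{-5}\ge1/\Lambda$. Using $b'^2\le N^{2-r}$,
\[
R(u^L)\ge\epsilon^2\|f\|^2/N^2\gtrsim\Lambda^{-2}\min\{\alpha^2,\alpha t/N\}\ge\Lambda^{-12-2a}N^{-r}.
\]
This contradicts~\eqref{eq:contra} and proves~\eqref{eq:advance}.

\emph{Step 4: counting records.} The second alternative in~\eqref{eq:advance} occurs at most $q-1$ times. So $j(h_1),\dots,j(h_n)$ take at least $n-q+1=m$ distinct values. All of them are records, and all are smaller than $L$ by Step 2. Together with layer $L$ this gives $m+1$ records, a contradiction. Hence~\eqref{eq:contra} is false.
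\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

\begin{proof}
The bound for arbitrary estimators is part of Lemma~\ref{lem:image}. If $L\le\log N$, the lower bound on $R_L^*$ is Theorem~\ref{thm:lower} with $q=1$ and $m\le L$. If $L>\log N$, then $\delta_L\le1/(L+2)$ gives $N^{-r_L}\asymp N^{-1/(1+a)}$, and Lemma~\ref{lem:image} suffices.

For the upper bound, suppose first that $N^{\delta_L}\ge4$. By~\eqref{eq:facts} the balanced scales satisfy the hypotheses of Theorem~\ref{thm:upper}, and~\eqref{eq:upper} gives $R_L^*\lesssim(\log N)^8N^{-r_L}$.

Otherwise let $L'<L$ be the largest depth with $N^{\delta_{L'}}\ge4$, which exists for large $N$. By~\eqref{eq:exponent}, $\delta_{L'}\lesssim\delta_{L'+1}$. Hence $N^{\delta_{L'}}\lesssim1$ and $N^{-r_{L'}}\lesssim N^{-r_L}$. Finally $R_L^*\le R_{L'}^*$. To see this, prepend $L-L'$ layers with $c_l=1$ and let their thresholds tend to infinity. Their outputs $w$ tend to zero in mean square, uniformly in $f$ and $\sigma$, and the remaining layers are Lipschitz in $w$.
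\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\begin{proof}
The function $\rho$ is even and convex, and
\begin{equation}\label{eq:huber}
\rho(z)=\max_{|p|\le1/\mu}\Big\{pz-\frac{\mu}{2\beta}p^2\Big\},\qquad\rho(\eta z)\le\max\{\eta,\eta^2\}\rho(z)\quad(\eta\ge0).
\end{equation}
Put $x_0=(1+4a)/(2+7a+4a^2)$, $s=N^{1-x_0}$ and $t=\epsilon_1N^{1-\bar r}$, where $\epsilon_1$ is a small constant chosen last. Direct calculation gives $0<x_0<\bar r<1$ and
\begin{equation}\label{eq:ts}
(s\kappa(s))^2=N^{\bar r},\qquad t\kappa(t)^2=\epsilon_1^{1+2a}\kappa(s).
\end{equation}

\emph{Step 1: reproducing an image bounds the regularizer.} Let $f$ be the test image at scale $t$ with $\alpha=1$, and let $u=\hat u(Kf)$. Fix a small constant $\epsilon_0$. If $\|u-f\|>\epsilon_0\|f\|$, then $R(\hat u)\gtrsim t/N$, and we are done. Otherwise Lemma~\ref{lem:image} gives, for each $i$,
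\[
\langle D_iu,D_if\rangle\ge\|D_if\|^2-\epsilon_0\|f\|\|D_i^TD_if\|\gtrsim|D_i|_t^2|U| .
\]
It follows that $\sum_{x\in U}|(D_iu)(x)|\gtrsim|D_i|_t|U|$. By Jensen's inequality and~\eqref{eq:huber}, $J(u)\gtrsim|U|\sum_i\rho(|D_i|_t)$. Comparing the objective at $u$ and at $0$ gives $J(u)\le\frac12\|Kf\|^2\lesssim\kappa(t)^2|U|$. Hence
\begin{equation}\label{eq:weak}
\sum_i\rho(|D_i|_t)\lesssim\kappa(t)^2 .
\end{equation}

\emph{Step 2: such a regularizer passes noise.} Take $v$ from Lemma~\ref{lem:noise} at scale $s$. Each entry of $D_iv$ is a centered Gaussian with standard deviation
\[
\lesssim\frac{|D_i|_s}{s\kappa(s)}\le\eta\,|D_i|_t,\qquad\eta=\frac{t}{s^2\kappa(s)}\le1 .
\]
By~\eqref{eq:huber}, \eqref{eq:weak} and~\eqref{eq:ts},
\[
\E J(v)\lesssim N^2\eta\,\kappa(t)^2=\epsilon_1^{1+2a}N^2/s^2\lesssim\epsilon_1\E\|Kv\|^2 .
\]

Let $\Delta u=\hat u(\xi)-\hat u(\xi-Kv)$. Subtracting the two optimality conditions gives $K^TK(v-\Delta u)=D^T\Delta p$, where $\Delta p$ is an entrywise difference of subgradients of $\rho$. Entrywise, $|\Delta p|\le2/\mu$ and $\Delta p\cdot D\Delta u\ge(\mu/\beta)(\Delta p)^2$. Using $p=\Delta p/2$ in~\eqref{eq:huber},
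\[
\|K(v-\Delta u)\|^2=\langle\Delta p,Dv-D\Delta u\rangle\le\langle\Delta p,Dv\rangle-\frac\mu\beta\|\Delta p\|^2\le2J(v).
\]
Since $\chi\asymp\kappa(s)^2$ on $\mathcal B$, we obtain $\E\|v-\Pi\Delta u\|^2\lesssim\epsilon_1\E\|v\|^2$. For small $\epsilon_1$ it follows that $\E\|\Delta u\|^2\ge\frac14\E\|v\|^2\gtrsim N^{2-\bar r}$. Now~\eqref{eq:flip} gives $R(\hat u)\gtrsim N^{-\bar r}$.

For the last assertion, $\bar r=(1-\bar\delta)/(1+a)$ with $a/\bar\delta=2+7a+4a^2$, while~\eqref{eq:exponent} gives $a/\delta_L=2(1+a)^2\varrho^{L-1}-2-a$. Thus $\delta_L<\bar\delta$ if and only if $\varrho^{L-1}>2$.
\end{proof}

\end{document}
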